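# FIXED POINTS AND ITERATIVE ALGORITHMS FOR CONTINUOUS $k$-PSEUDOCONTRACTIVE MAPPINGS WITH $k>1$ IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung's general iterative algorithms converge strongly for continuous $k$-pseudocontractive mappings that have a fixed point, when $k\le 1$. We show that the constant $1$ cannot be increased on any noncompact bounded closed convex subset $C$ of a real Hilbert space. For every $k>1$, the set $C$ has a continuous $k$-pseudocontractive self-mapping without fixed points, and every Polish space is homeomorphic to the fixed point set of a mapping in this class. Moreover, no deterministic method that evaluates the mapping and its resolvents at points of $C$ converges weakly to the fixed point for all mappings in the class that have exactly one. In particular, for each $k>1$, a nonempty closed convex set has the fixed point property for continuous $k$-pseudocontractive mappings if and only if it is compact.

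*2020 Mathematics Subject Classification:* 47H09, 47H10, 47H05, 47J25.

*Keywords:* Pseudocontractive mapping, cohypomonotone operator, fixed point property, iterative algorithm, variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $k\ge0$. We call $T:C\to C$ *$k$-pseudocontractive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.$$
With $A=I-T$, this is equivalent to
$$\langle Ax-Ay,x-y\rangle\ge-\sigma\|Ax-Ay\|^2,\qquad \sigma=\frac{k-1}{2}.\tag{1.1}$$
The cases $k=0$, $k<1$ and $k=1$ give the nonexpansive, strictly pseudocontractive and pseudocontractive mappings. For $k>1$, an operator satisfying (1.1) is called *cohypomonotone*. We write $\mathcal P_k(C)$ for the class of continuous $k$-pseudocontractive self-mappings of $C$, and $Fix(T)$ for the fixed point set of $T$. For $r>0$ and $x\in C$, the *resolvent* of $T$ is the possibly empty set
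$$T_rx=\{w\in C: w+r(w-Tw)=x\}.$$

Let $F:C\to H$ be $\rho$-Lipschitzian and $\eta$-strongly monotone, with $0<\eta\le\rho$, and let $V:C\to H$ be $l$-Lipschitzian. Suppose that $\gamma\ge0$ and
$$0<\mu<\frac{2\eta}{\rho^2},\qquad \gamma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\rho^2)}.\tag{1.2}$$
Consider the variational inequality
$$\tilde x\in Fix(T),\qquad\langle(\mu F-\gamma V)\tilde x,\tilde x-p\rangle\le0,\quad\forall p\in Fix(T).\tag{1.3}$$

In 2011, Ceng *et al.* [4] gave algorithms for (1.3) when $k=0$. In 2015, Jung [7] treated $k<1$. In 2019, Jung [8] reached $k=1$ by means of the schemes
$$x_t=P_C[t\gamma Vx_t+(I-t\mu F)T_{r_t}x_t],\quad t\in(0,1),\tag{1.4}$$
$$x_{n+1}=P_C[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_{r_n}x_n],\quad n\ge0,\tag{1.5}$$
where $P_C$ is the metric projection. He proved that, under control conditions on the parameters, both converge strongly to the solution of (1.3) whenever $T\in\mathcal P_1(C)$ and $Fix(T)\ne\emptyset$. (He defines $T_r$ by a variational inequality, which for $x\in C$ is equivalent to the equation above.)

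For $k>1$, positive results are known under additional hypotheses. In 2021, Bauschke *et al.* [2] showed that a *maximally* cohypomonotone operator has a convex zero set, and that its resolvents with large parameter are everywhere defined and averaged. In 2022, Kohlenbach [11] proved strong convergence of a Halpern-type proximal algorithm under a range condition. In 2024, Alacaoglu *et al.* [1] treated $L$-Lipschitzian operators on $\mathbb R^d$ with $\sigma L<1$. On the negative side, Brito *et al.* [3] observed in 2026 that resolvents can fail to exist when (1.1) is required only with $y$ a zero of $A$. Since continuity alone suffices for $k=1$, it is natural to ask the following.

**Question.** On which sets $C$ do the results of [8] extend to $\mathcal P_k(C)$ for some $k>1$, possibly with a different algorithm?

For bounded $C$, we prove that the answer is exactly the compact sets. On every other bounded closed convex set, and for every $k>1$, fixed points may be absent, the fixed point set may be any Polish space, and no deterministic method using $T$ and its resolvents always finds a fixed point, even when it is known to be unique.

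Together with classical results [5, 15], this yields a dichotomy. *A nonempty closed convex set $C$ has the fixed point property for $\mathcal P_k(C)$ if and only if it is bounded, when $k\le1$, and if and only if it is compact, when $k>1$.*

The closest earlier results are those of Klee [10] and of Lin and Sternfeld [12]. They found fixed point free self-mappings of arbitrary noncompact convex sets that are continuous and Lipschitzian, respectively. Neither theorem gives control of (1.1). Averaging with the identity brings a Lipschitz constant close to $1$, but it does not help here, because replacing $A$ by $tA$ replaces $\sigma$ by $\sigma/t$.

## 2. Preliminaries and lemmas

We begin with two known results.

**Lemma 2.1.** *Let $C$ be a nonempty closed convex subset of $H$.*

(i) ([5]) *If $C$ is bounded, every $T\in\mathcal P_1(C)$ has a fixed point.*

(ii) ([15]) *If $C$ is unbounded, some nonexpansive self-mapping of $C$ has no fixed point.*

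**Lemma 2.2.** ([16]) *Let $s_n\ge0$ and $s_{n+1}\le(1-\beta_n)s_n+\beta_n\delta_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

A closed set is *boundedly compact* if each of its bounded sequences has a convergent subsequence.

**Lemma 2.3.** *If a closed convex set $C\subset H$ is not boundedly compact, then there are $p\in C$, $c>0$ and an orthonormal sequence $\{f_n\}$ such that $p+cf_n\in C$ for all $n$.*

*Proof.* After a translation, $C$ contains $0$ and a weakly null sequence whose norms are at least some $2a>0$. The orthogonal projections of this sequence onto any finite-dimensional subspace tend to $0$. We can therefore select linearly independent terms $c_1,c_2,\dots$ such that the projection $\sum_{i<n}\gamma_{ni}c_i$ of $c_n$ onto $\operatorname{span}\{c_i:i<n\}$ has norm at most $a$ and $|\gamma_{ni}|\le2^{-i}$. The vectors $u_n=c_n-\sum_{i<n}\gamma_{ni}c_i$ are pairwise orthogonal, and $\|u_n\|\ge a$.

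Put $p=\frac13\sum_i2^{-i}c_i$. Both $p$ and $p+\frac13u_n$ are combinations of the $c_i$ with nonnegative coefficients of sum at most $1$, so they belong to $C$. Take $c=a/3$ and $f_n=u_n/\|u_n\|$. □

It thus suffices to construct mappings with values in the simplex
$$\Sigma=\Big\{y\in\ell_2: y_n\ge0\text{ for all }n,\ \sum_ny_n\le1\Big\}.$$
For $y\in\ell_2$, put $m_n(y)=(\sum_{i\ge n}y_i^2)^{1/2}$. Each $m_n$ is convex and $1$-Lipschitzian, and $m_n(y)$ decreases to $0$. The next lemma is a weighted form of Hardy's inequality (see [6, Chapter IX]).

**Lemma 2.4.** *Let $y,u\in\ell_2$. Put $\omega_n=m_n(y)^{-2}\sum_{i\ge n}y_iu_i$, with $\omega_n=0$ if $m_n(y)=0$. Then $\sum_n\omega_n^2y_n^2\le4\|u\|^2$.*

*Proof.* Let $G_n=\max_{\omega\in\mathbb R}\sum_{i\ge n}(2\omega y_iu_i-\omega^2y_i^2)$. The maximum is attained at $\omega_n$, and $0\le G_n\le m_n(u)^2$. Hence
$$G_n-G_{n+1}\le2\omega_ny_nu_n-\omega_n^2y_n^2\le2u_n^2-\tfrac12\omega_n^2y_n^2.$$
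Sum over $n$, using $G_1\ge0$ and $G_n\to0$. □

We now build an $\ell_1$-bounded mapping $M$ such that $-M$ is almost monotone and, at every point, is steep in the remote negative coordinate directions.

**Lemma 2.5.** *For each $\delta\in(0,1)$ there is $K>0$ with the following property. For every integer $d\ge1$, with $\theta=\delta/\sqrt d$, there is a continuous mapping $M:\ell_2\to\ell_2$ such that, for all $y,y'\in\ell_2$:*

(i) *$M(y)_n\ge0$, $\sum_nM(y)_n\le K\sqrt d$, and $M(y)_n=0$ whenever $|y_n|\le\theta$;*

(ii) *$\langle M(y)-M(y'),y-y'\rangle\le\delta\|y-y'\|^2$;*

(iii) *if $v$ is a nonnegative unit vector with at most $d$ nonzero coordinates, and $m_n(y')\le\theta$ for all $n\in\operatorname{supp}v$, then*
$$\langle M(y)-M(y')-v,\,y-y'\rangle\le2\delta\|y-y'\|^2+3\delta.$$

*Proof.* Since $\int^\infty dm/m$ diverges, there are $R>0$ and a $C^1$ function $\lambda:[0,\infty)\to[0,1/\delta]$ such that
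$$\lambda=1/\delta\ \text{ on }[0,2/\delta],\qquad\lambda=0\ \text{ on }[R,\infty),\qquad|m\lambda'(m)|\le\delta/2.$$
Define
$$z_n(y)=\max\{-y_n-\theta,0\},\qquad M(y)_n=\lambda(m_n(y))\,z_n(y).$$
Near any point, all but finitely many $z_n$ vanish identically, so $M$ is continuous. Since $z_n(y)\le y_n^2/\theta$, we have $\sum_nM(y)_n\le R^2/(\delta\theta)$. Thus (i) holds with $K=R^2/\delta^2$.

Put $u=y-y'$ and $y^t=y'+tu$ for $t\in[0,1]$. The function $g(t)=\langle M(y^t),u\rangle$ is a finite sum of Lipschitzian functions. Write $m_n=m_n(y^t)$, and let $\omega_n$ be the numbers of Lemma 2.4 for the pair $y^t,u$. For almost every $t$,
$$g'(t)=\sum_n\lambda(m_n)\,u_n\frac{d}{dt}z_n(y^t)+\sum_nm_n\lambda'(m_n)\,\omega_nz_n(y^t)\,u_n.\tag{2.1}$$
Each term of the first sum is nonpositive, because $z_n$ is a nonincreasing function of the $n$th coordinate. Since $0\le z_n(y^t)\le|y^t_n|$, Lemma 2.4 and the Cauchy–Schwarz inequality bound the second sum by $\delta\|u\|^2$. Integration gives (ii).

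If $\|u\|>1/\delta$, then $-\langle v,u\rangle\le\|u\|\le\delta\|u\|^2$, and (iii) follows from (ii).

Suppose that $\|u\|\le1/\delta$, and let $\nu=\min\operatorname{supp}v$. For $n\ge\nu$ we have $z_n(y')=0$ and $m_n(y^t)\le\theta+1/\delta\le2/\delta$. Hence the $n$th term of the first sum in (2.1) integrates to
$$\delta^{-1}u_n\big(z_n(y)-z_n(y')\big)\le-\delta^{-1}z_n(y)^2.$$
With $\zeta=(\sum_{n\ge\nu}z_n(y)^2)^{1/2}$, it follows that
$$\langle M(y)-M(y'),u\rangle\le\delta\|u\|^2-\zeta^2/\delta.$$
Also $-u_n\le z_n(y)+2\theta$ for $n\ge\nu$, and $\sum v_n\le\sqrt d$. Therefore $-\langle v,u\rangle\le\zeta+2\delta$. Since $\zeta-\zeta^2/\delta\le\delta/4$, we obtain (iii). □

All our examples come from the next lemma. As in Klee's construction [10], the values of the mapping escape along an infinite ray. Here this happens at infinitely many scales, and each scale also records the positions reached at all coarser scales.

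**Lemma 2.6.** *For every $\varepsilon\in(0,1)$ there is a continuous mapping $h:\ell_2\times\mathbb R\to\Sigma$ such that*
$$\langle h(y,s)-h(y',s'),y-y'\rangle\le\varepsilon\big(\|y-y'\|^2+\|h(y,s)-h(y',s')\|^2\big)\tag{2.2}$$
*for all $(y,s)$ and $(y',s')$, and $h(y,s)\ne h(y',s')$ whenever $s\ne s'$.*

*Proof.* Put $\delta=\varepsilon/28$ and take $K$ from Lemma 2.5. For $j\ge1$, let $M_j$ and $\theta_j$ correspond to $d_j=2^{j+1}$. Put $a_j=c2^{-j}$, where $c>0$ is so small that
$$(K+1)\sum_ja_j\sqrt{d_j}\le1.\tag{2.3}$$
Split the coordinates into infinitely many infinite blocks, and write $y=(y^1,y^2,\dots)$ with $y^j\in\ell_2$.

**Step 1.** We locate the tails of $y$. Let $\chi(t)=\min\{1,\max\{2t-1,0\}\}$. To $(y,s)$ we attach the sequence $\xi=(\xi_0,\xi_1,\dots)$ given by
$$\xi_0=s,\qquad\xi_j=\sum_{n\ge1}\chi\big(m_n(y^j/a_j)/\theta_j\big),\quad j\ge1.$$
Each sum is locally finite, so $\xi_j$ is continuous. If $m_n(y^j/a_j)\ge\theta_j$, the first $n$ terms equal $1$. Hence
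$$n>\xi_j\ \Longrightarrow\ m_n(y^j/a_j)<\theta_j.\tag{2.4}$$

**Step 2.** We define $h$. Let $\psi(t)=\cos(\pi t/2)$ for $|t|\le1$, and $\psi(t)=0$ otherwise. Then $\sum_{p\in\mathbb Z}\psi(t-p)^2=1$. Given $\beta_j>0$, choose an injection $n_j:\mathbb Z^{j+1}\to\mathbb N$ with $n_j(p)\ge\beta_j(p_j+1)$ for all $p=(p_0,\dots,p_j)$, and put
$$\phi_j(\xi)=\sum_{p\in\mathbb Z^{j+1}}\ \prod_{i=0}^j\psi(\xi_i/\beta_j-p_i)\ e_{n_j(p)},$$
where $\{e_n\}$ is the standard basis of $\ell_2$.

This is a uniformly continuous function of $(\xi_0,\dots,\xi_j)$. Its values are nonnegative unit vectors with at most $d_j$ nonzero coordinates, all of index $n>\xi_j$. Moreover, $\phi_j(\xi)$ and $\phi_j(\xi')$ have disjoint supports if $\max_{i\le j}|\xi_i-\xi_i'|\ge2\beta_j$.

By uniform continuity, we can choose $\beta_j\in(0,1/j]$ successively so that
$$\max_{i\le j}|\xi_i-\xi'_i|<2\beta_j\ \Longrightarrow\ \sum_{1\le i<j}a_i^2\|\phi_i(\xi)-\phi_i(\xi')\|^2\le\delta^2a_j^2.\tag{2.5}$$
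Define $h=(h^1,h^2,\dots)$ by
$$h^j(y,s)=a_j\big[M_j(y^j/a_j)+\phi_j(\xi)\big].$$
The block $h^j$ is continuous and nonnegative, and its coordinates have sum at most $(K+1)a_j\sqrt{d_j}$. By (2.3), $h$ is continuous and takes values in $\Sigma$.

**Step 3.** We estimate a single block. Fix $(y,s)$ and $(y',s')$, and mark by a prime everything attached to the second pair. Put
$$w=y^j/a_j,\qquad v=\phi_j(\xi),\qquad E_j=\langle h^j-h'^j,y^j-y'^j\rangle.$$
Lemma 2.5(ii) and Young's inequality give
$$E_j\le2\delta\|y^j-y'^j\|^2+\frac{a_j^2}{4\delta}\|v-v'\|^2.\tag{2.6}$$
We claim also that
$$E_j\le2\delta\|y^j-y'^j\|^2+5\delta a_j^2,\tag{2.7}$$
$$\operatorname{supp}v\cap\operatorname{supp}v'=\emptyset\ \Longrightarrow\ \|h^j-h'^j\|\ge a_j.\tag{2.8}$$

Both claims are symmetric in the two pairs, so we may assume that $\xi_j\ge\xi_j'$. By (2.4), both $m_n(w)$ and $m_n(w')$ are less than $\theta_j$ on $\operatorname{supp}v$. Hence $\langle v,w-w'\rangle\le2\theta_j\le2\delta$. Again by (2.4), Lemma 2.5(iii) applies to $w,w',v'$. Adding the two estimates and multiplying by $a_j^2$ gives (2.7). Finally, $M_j(w)$ and $M_j(w')$ vanish on $\operatorname{supp}v$ by Lemma 2.5(i), which gives (2.8).

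**Step 4.** We sum over the blocks. If $\xi=\xi'$, then (2.2) follows from (2.6). Otherwise, since $\beta_j\to0$, there is a least $J\ge1$ with $\max_{i\le J}|\xi_i-\xi_i'|\ge2\beta_J$. By (2.8),
$$\|h-h'\|\ge a_J>0.$$
In particular, $h\ne h'$ whenever $s\ne s'$.

Use (2.7) for the blocks $j\ge J-1$. For the blocks $j<J-1$, if there are any, use (2.6) together with (2.5) at the index $J-1$. Since $a_j=c2^{-j}$, we obtain
$$\sum_jE_j\le2\delta\|y-y'\|^2+5\delta\cdot\tfrac{16}{3}a_J^2+\delta a_J^2\le2\delta\|y-y'\|^2+28\delta\|h-h'\|^2.$$
This proves (2.2). □

## 3. Counterexamples and iterative algorithms

The following conventions apply in this section.

- $k>1$ is fixed, and $\sigma=(k-1)/2$.
- $C$ is a nonempty closed convex subset of $H$.
- If $C$ is not boundedly compact, we assume that $D+\Sigma\subset C$. Here $D$ and $\Sigma$ are copies of the simplex of Section 2 in two mutually orthogonal copies of $\ell_2$ in $H$.
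- In that case, $Q$ denotes the orthogonal projection onto the closed span of $\Sigma$.

The third convention loses no generality. Translations and dilations respect (1.1), fixed points and resolvents. By Lemma 2.3 we may therefore assume that $C$ contains $0$ and all the vectors $2f_n$, and then split $\{f_n\}$ into two infinite families.

We first show that an arbitrarily small perturbation can destroy all fixed points, and even all approximate fixed points.

**Theorem 3.1.** *Let $C$ be bounded and noncompact, let $S:C\to C$ be a Lipschitzian pseudocontractive mapping, and let $t\in(0,1)$. Then there is $T\in\mathcal P_k(C)$ such that*
$$\sup_{x\in C}\|Tx-Sx\|\le t\operatorname{diam}C\qquad\text{and}\qquad\inf_{x\in C}\|x-Tx\|>0.$$

*Proof.* Let $L$ be a Lipschitz constant of $S$. Choose $\varepsilon\in(0,1)$ with
$$t\varepsilon+\frac{2\varepsilon(1+L)^2}{t}\le\frac t2,\qquad\frac{2\varepsilon}{t}\le\sigma,$$
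and take $h$ from Lemma 2.6. By Lemma 2.1(i), the mapping $x\mapsto(1-t)Sx+th(0,0)$ has a fixed point $x_0\in C$. For $s\in\mathbb R$, define continuous self-mappings of $C$ by
$$U_sx=(1-t)Sx+t\,h(Q(x-x_0),s).$$
Then $U_0x_0=x_0$.

Given $(x,s)$ and $(x',s')$, put $u=x-x'$ and $a=(x-U_sx)-(x'-U_{s'}x')$. Let $g$ be the difference of the two corresponding values of $h$. Then $t\|g\|\le(1+L)\|u\|+\|a\|$. The monotonicity of $I-S$ and (2.2) give
$$\langle a,u\rangle\ge t\|u\|^2-t\varepsilon\big(\|u\|^2+\|g\|^2\big)\ge\frac t2\|u\|^2-\sigma\|a\|^2.\tag{3.1}$$
Thus $T=U_1$ belongs to $\mathcal P_k(C)$, and clearly $\|Tx-Sx\|\le t\operatorname{diam}C$.

Suppose that $x_n-Tx_n\to0$. Applying (3.1) to $(x_n,1)$ and $(x_0,0)$ shows that $x_n\to x_0$. Hence $U_1x_0=x_0=U_0x_0$, that is, $h(0,1)=h(0,0)$. This contradicts Lemma 2.6. □

In [8] it is assumed that $Fix(T)\ne\emptyset$. The next two theorems show that this assumption does not restore the results.

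**Theorem 3.2.** *Suppose that $C$ is not boundedly compact. Then every Polish space is homeomorphic to $Fix(T)$ for some $T\in\mathcal P_k(C)$. In particular, there are $T\in\mathcal P_k(C)$ with exactly two fixed points, and data satisfying* (1.2)*, for which* (1.3) *has no solution.*

*Proof.* **Step 1.** We construct a family of mappings in $\mathcal P_k(C)$. Take $h$ from Lemma 2.6 with $\varepsilon=\min\{1/4,\sigma/2\}$, and put $y_0=h(0,0)$. For a continuous function $s:D\to\mathbb R$, define
$$T^sx=P_Dx+h\big(Qx-y_0,\,s(P_Dx)\big),\quad x\in C.\tag{3.2}$$
This mapping is continuous and takes values in $D+\Sigma\subset C$. Writing $\bar x=(I-Q)x$, we have $P_Dx=P_D\bar x$ and the orthogonal decomposition
$$x-T^sx=(\bar x-P_D\bar x)+\big(Qx-h(Qx-y_0,s(P_Dx))\big).\tag{3.3}$$

For $x,x'\in C$, put $a=(x-T^sx)-(x'-T^sx')$ and $u=Q(x-x')$. The difference of the two values of $h$ is $u-Qa$. Since $I-P_D$ is monotone, (2.2) gives
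$$\begin{aligned}\langle a,x-x'\rangle&\ge\|u\|^2-\varepsilon\big(\|u\|^2+\|u-Qa\|^2\big)\\&\ge(1-3\varepsilon)\|u\|^2-2\varepsilon\|a\|^2\ge-\sigma\|a\|^2.\end{aligned}$$
Hence $T^s\in\mathcal P_k(C)$.

**Step 2.** We prove that
$$Fix(T^s)=y_0+s^{-1}(0).\tag{3.4}$$
By (3.3), $x$ is a fixed point if and only if $\bar x\in D$ and the vector $y=Qx-y_0$ satisfies
$$y=h(y,s(\bar x))-h(0,0).$$
In that case (2.2) gives $\|y\|^2\le2\varepsilon\|y\|^2$, so $y=0$. The last assertion of Lemma 2.6 then gives $s(\bar x)=0$. The converse is immediate.

**Step 3.** We choose $s$. Every Polish space is homeomorphic to a closed subset of $\mathbb R^{\mathbb N}$ [9, Theorem 4.17]. Label the nonzero vertices of $D$ as $f_{i,p}$, with $i\ge1$ and $p\in\mathbb Z$, and consider the continuous injection
$$\mathbb R^{\mathbb N}\to D,\qquad(t_i)\mapsto\sum_{i,p}2^{-i}\max\{1-|t_i-p|,0\}\,f_{i,p}.$$
Its $i$th block has norm at least $2^{-i}/\sqrt2$, and two such blocks are orthogonal when $|t_i-t_i'|\ge2$. If the images of a sequence converge, each coordinate $t_i$ is therefore bounded. It then converges, because the $i$th block is a continuous injective function of $t_i$. So the injection is a homeomorphism onto a closed set.

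The given space is thus homeomorphic to a closed set $Z\subset D$. Apply (3.4) with $s=\operatorname{dist}(\cdot,Z)$, or with $s\equiv1$ if $Z$ is empty.

Finally, let $Fix(T)=\{p,q\}$ with $p\ne q$. Take $F=I$, $V\equiv(p+q)/2$, $\mu=\gamma=\eta=\rho=1$ and $l=0$. Then (1.2) holds, while (1.3) at either fixed point requires $\frac12\|p-q\|^2\le0$. □

By a *deterministic method* on $C$ we mean a rule that produces, at each step $n\ge0$, a query $(q_n,r_n)\in C\times(0,\infty)$ and an estimate $x_n\in H$. These may be arbitrary functions of the earlier answers $(Tq_i,T_{r_i}q_i)$, $i<n$. Each answer includes the entire set $T_{r_i}q_i$. No continuity or computability of the rule is assumed.

**Theorem 3.3.** *Suppose that $C$ is not boundedly compact. For every deterministic method on $C$, there is $T\in\mathcal P_k(C)$ with exactly one fixed point $p$ such that $\{x_n\}$ does not converge weakly to $p$.*

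*Proof.* We use the mappings (3.2) and a resisting oracle in the sense of Nemirovski and Yudin [14].

**Step 1.** The answer to a query $(q,r)$ for $T^s$ depends on $s$ only through the number $s(P_Dq)$. This is clear for $T^sq$. If $w+r(w-T^sw)=q$, then (3.3) gives
$$\bar q=P_D\bar w+(1+r)(\bar w-P_D\bar w),$$
so $P_Dq=P_Dw$. Thus the resolvent set is unchanged if $s$ is replaced by the constant function $s(P_Dq)$.

**Step 2.** We construct $s$ while the method runs. Let $v_0,v_1,\dots$ be the nonzero vertices of $D$, and put $W_i=\{d\in D:\|d-v_i\|<1/4\}$. We maintain a continuous function $s:D\to(0,1]$ and nonempty relatively open sets $O_i\subset W_i$. Initially $s\equiv1$ and $O_i=W_i$.

To *lower at $i$* in step $n$, choose an open ball $B$ of $D$ with radius at most $1/(n+1)$, whose closure lies in $O_i$ and misses $P_Dq_0,\dots,P_Dq_n$. This is possible because $D$ has no isolated points. Multiply $s$ by a continuous function with values in $[1/2,1]$ that equals $1$ outside $B$ and $1/2$ on the concentric open ball of half the radius. The smaller ball becomes the new $O_i$.

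Start with a counter $i=1$. At step $n$, answer the query using the current $s$, and then do one of the following:

(A) if $\langle x_n,v_0\rangle<1/2$, lower at $0$ and increase the counter by one;

(B) otherwise, lower at the current value of the counter.

**Step 3.** We pass to the limit. After $\nu$ lowerings at $i$, we have $s=2^{-\nu}$ on $O_i$, and all later changes within $W_i$ are confined to that set. A ball of radius $1/4$ meets at most one $W_i$. Hence the functions converge locally uniformly to a continuous function $s_\infty$.

If we lower at $i$ infinitely often, the corresponding nested balls have exactly one common point, and it is the only zero of $s_\infty$ in $W_i$. At every point not obtained in this way, $s$ changes only finitely often, so $s_\infty$ is positive there. The value at $P_Dq_n$ never changes after the $n$th answer. By Step 1, all the answers are correct for $T=T^{s_\infty}$.

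Suppose that (A) occurs infinitely often. Then $0$ is the only index lowered infinitely often. By (3.4), $T$ has exactly one fixed point $p$, and $\langle p,v_0\rangle>3/4$. However, $\langle x_n,v_0\rangle<1/2$ infinitely often.

Otherwise the counter is eventually constant, and its final value $i\ge1$ is the only index lowered infinitely often. Again $T$ has exactly one fixed point $p$, and now $\langle p,v_0\rangle<1/4$. However, $\langle x_n,v_0\rangle\ge1/2$ for all large $n$.

In neither case does $\{x_n\}$ converge weakly to $p$. □

On compact sets the algorithms of [8] do extend. The argument is a standard one (compare [8, 11]), and we include it to complete the characterization.

**Theorem 3.4.** *Let $C$ be compact, let $T\in\mathcal P_k(C)$, let $F$ and $V$ be as in Section 1 with* (1.2)*, and let $b>k-1$. Then $Fix(T)$ is nonempty and convex, $T_rx$ is a single point for all $x\in C$ and $r\ge b$, and* (1.3) *has a unique solution $\tilde x$. Moreover:*

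(i) *if $r_t\ge b$, the net* (1.4) *is well defined and converges strongly to $\tilde x$ as $t\to0$;*

(ii) *if $x_0\in C$, $r_n\ge b$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the sequence* (1.5) *converges strongly to $\tilde x$.*

*Proof.* **Step 1.** We prove the assertions on existence. Schauder's theorem, applied to $T$ and to $w\mapsto(x+rTw)/(1+r)$, shows that $Fix(T)$ and $T_rx$ are nonempty. Put $c=1-(k-1)/b>0$. If $r\ge b$, $w\in T_rx$ and $w'\in T_rx'$, then (1.1) gives
$$\|w-w'\|^2\le\|x-x'\|^2-c\|(x-w)-(x'-w')\|^2.\tag{3.5}$$
So $T_r$ is single-valued and nonexpansive, and $Fix(T)=Fix(T_r)$ is closed and convex.

Put $\kappa=\tau-\gamma l$. For $t\in(0,1]$, the mapping $I-t\mu F$ is $(1-t\tau)$-Lipschitzian. Hence $P_{Fix(T)}(I-\mu F+\gamma V)$ is a contraction, and its fixed point is the unique solution $\tilde x$ of (1.3). Likewise, (1.4) is the fixed point equation of a contraction with constant $1-\kappa t$.

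**Step 2.** We estimate one iteration. Let $x\in C$, $r\ge b$ and $t\in(0,1)$, and put
$$w=T_rx,\qquad x^+=P_C[t\gamma Vx+(I-t\mu F)w],\qquad u=(\gamma V-\mu F)\tilde x.$$
The argument of $P_C$ equals $\tilde x+z+tu$, where $\|z\|\le t\gamma l\|x-\tilde x\|+(1-t\tau)\|w-\tilde x\|$. The projection inequality $\|x^+-\tilde x\|^2\le\langle z+tu,x^+-\tilde x\rangle$ gives $\|x^+-\tilde x\|^2\le\|z\|^2+2t\langle u,x^+-\tilde x\rangle$. By the convexity of the square and (3.5),
$$\|x^+-\tilde x\|^2\le(1-\kappa t)\|x-\tilde x\|^2-c(1-t\tau)\|x-w\|^2+2t\langle u,x^+-\tilde x\rangle.\tag{3.6}$$

Also $\|x^+-w\|=O(t)$ uniformly, and $w-Tw=(x-w)/r$. Consider any sequence of such data with $t\to0$ and $x-w\to0$. All cluster points of $x^+$ then lie in $Fix(T)$, so compactness and (1.3) give
$$\limsup\,\langle u,x^+-\tilde x\rangle\le0.\tag{3.7}$$

**Step 3.** We prove convergence. In (1.4) we have $x^+=x=x_t$, so $\|x-w\|=O(t)$. By (3.6), $\kappa\|x_t-\tilde x\|^2\le2\langle u,x_t-\tilde x\rangle$, and (i) follows from (3.7).

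For (1.5), inequality (3.6) reads
$$\|x_{n+1}-\tilde x\|^2\le(1-\kappa\alpha_n)\|x_n-\tilde x\|^2+\alpha_n\delta_n,$$
where
$$\delta_n=2\langle u,x_{n+1}-\tilde x\rangle-\frac{c(1-\alpha_n\tau)}{\alpha_n}\|x_n-T_{r_n}x_n\|^2.$$
Along any subsequence on which $\delta_n\ge0$, we have $x_n-T_{r_n}x_n\to0$, so (3.7) applies. Hence $\limsup\delta_n\le0$, and Lemma 2.2 gives (ii). □

We can now answer the Question for bounded sets.

**Corollary 3.5.** *Let $k>1$, and let $C$ be a nonempty bounded closed convex subset of $H$. The following are equivalent:*

(a) *$C$ is compact;*

(b) *every $T\in\mathcal P_k(C)$ has a fixed point;*

(c) *$Fix(T)$ is convex for every $T\in\mathcal P_k(C)$;*

(d) *the conclusions of Theorem 3.4 hold for every $T\in\mathcal P_k(C)$ with $Fix(T)\ne\emptyset$;*

(e) *some deterministic method on $C$ converges weakly to the fixed point of every $T\in\mathcal P_k(C)$ that has exactly one.*

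*Conditions* (a) *and* (b) *remain equivalent when $C$ is not assumed to be bounded.*

*Proof.* By Theorem 3.4, (a) implies (b), (c) and (d). Condition (d) implies (e), by (1.5) with $F=I$, $V\equiv x_0$, $\mu=\gamma=1$, $r_n=k$ and $\alpha_n=1/(n+2)$.

A noncompact bounded closed set is not boundedly compact. For such a set, Theorem 3.1 with $S$ constant contradicts (b), Theorem 3.2 contradicts (c), and Theorem 3.3 contradicts (e). If $C$ is unbounded, (b) fails by Lemma 2.1(ii). □

**Remark 3.6.** (1) The progression from $k=0$ in [4] to $k<1$ in [7] and $k=1$ in [8] cannot be continued, for continuous mappings, on any closed convex set that is not boundedly compact. This includes the case $C=H$ of [8, Theorem 3.3] when $H$ is infinite-dimensional.

(2) For closed convex sets in Hilbert spaces, the equivalence of (a) and (b) strengthens Klee's theorem [10]. Our mappings are only shown to be continuous. We do not know whether they can be chosen Lipschitzian on every noncompact closed convex set, as in [12].

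(3) Formula (3.2) and its estimates are valid for all $x\in H$. So the maximality assumed in [2] for the convexity of the zero set cannot be replaced by continuity, even for a bounded perturbation of the identity with arbitrarily small $\sigma$.

(4) Take $s\equiv1$ in (3.2), on all of $H$, and $r\ge k-1$. By (1.1), the continuous mapping $I+r(I-T^s)$ does not decrease distances. It also omits $y_0$. Indeed, the estimate in Step 1 of Theorem 3.2 allows different values of $s$ at the two points, so $\langle w-T^sw,w-y_0\rangle\ge-\sigma\|w-T^sw\|^2$, and a preimage of $y_0$ would be a fixed point of $T^s$. Non-surjective mappings of this kind have been studied in connection with Nirenberg's problem; see, for example, [13].
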